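# The cost of sample centres in coefficient-based regression: a curse of dimensionality for the highly adaptive lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficient-based algorithms place the centres of a kernel expansion at the sample. We determine the cost of this restriction for the orthant kernel, whose $\ell^1$ scheme is the (zero-order) highly adaptive lasso. Inputs are uniform on $[0,1]^d$, outputs are bounded, and the regression function has sectional variation at most one. With free centres, $O(d/\epsilon^2)$ samples give excess error $\epsilon$. With sample centres, we find the logarithm of the worst-case sample size, up to absolute constants, simultaneously in the dimension, the accuracy and the $\ell^1$ budget. For small $\epsilon$ and a bounded budget, the sample size is $(d/\epsilon)^{\Theta(d)}$. A dimension-free rate exponent requires a budget exponential in $d$, and such a budget suffices. Even unrestricted coefficients do not give a sample size polynomial in $d$ and $1/\epsilon$: for $m=d^{\theta}$ with $\theta$ not an integer, the worst-case hypothesis error tends to an explicit positive constant as $d\to\infty$. For fixed $d$, the relation between budget and hypothesis error extends to a class of product kernels of finite smoothness.

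## 1. Introduction

This paper studies how much is lost when a regression algorithm takes its basis functions from the sample.

Let $X=[0,1]^d$, and let $\rho$ be a probability measure on $X\times[-2,2]$ whose marginal on $X$ is uniform. Write $f_\rho$ for the regression function and $\|\cdot\|$ for the $L^2$ norm. From an independent sample $\mathbf z=\{(x^{(i)},y^{(i)})\}_{i=1}^m$ we form the errors

$$\mathcal E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\big(f(x^{(i)})-y^{(i)}\big)^2 .$$

The excess error is $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

A coefficient-based algorithm outputs a combination of the functions $K_t=K(\cdot,t)$, with centres $t$ taken from the sample. The kernel need not be symmetric. Our main example is the orthant kernel

$$K(x,t)=\prod_{j=1}^d \mathbf 1\{x_j\ge t_j\}. \tag{1.1}$$

For $S\subset[d]=\{1,\dots,d\}$, let $t_S$ be the point $t$ with its coordinates outside $S$ set to zero. We admit all centres in $T_{\mathbf z}=\{x^{(i)}_S: i\le m,\ S\subset[d]\}$. For a *budget* $1\le a\le\infty$, put

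$$B_{\mathbf z}(a)=\Big\{\sum_{t\in T_{\mathbf z}}\alpha_tK_t:\ \sum_t|\alpha_t|\le a\Big\},\qquad \mathcal H_{\mathbf z}=B_{\mathbf z}(\infty).$$

The highly adaptive lasso [1] with budget $R$ is

$$f_{\mathbf z,R}\in\arg\min_{f\in B_{\mathbf z}(R)}\mathcal E_{\mathbf z}(f). \tag{1.2}$$

It is intended for regression functions in multiples of the class

$$\mathcal F=\Big\{\int_X K_w\,d\nu(w):\ \nu\text{ a signed measure},\ |\nu|(X)\le1\Big\}.$$

For the kernel (1.1), these are the càdlàg functions of sectional (Hardy–Krause) variation norm at most one [10, Proposition 3].

Least squares over all of $\mathcal F$ has excess error $m^{-2/3}$, up to logarithms, in every fixed dimension [2,3]. This is why (1.2) is used in semiparametric inference, where an excess error $o(m^{-1/2})$ is required. But minimizing over $\mathcal F$ may involve about $m^d$ centres [3], whereas (1.2) has at most $2^dm$. The difference is measured by the *hypothesis error* and the corresponding sample size,

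$$H(m,a)=\sup_{f\in\mathcal F}\mathbb E\,\operatorname{dist}(f,B_{\mathbf z}(a))^2,\qquad N(\epsilon,a)=\min\{m\ge1:H(m,a)\le\epsilon\}. \tag{1.3}$$

Earlier work bounds hypothesis errors from above. Shi, Feng and Zhou [13] use smoothness of the kernel. Shi [12] passes from an integral $\int K_tg(t)\,d\rho_X(t)$ to the stepping stone $\frac1m\sum_i g(x^{(i)})K_{x^{(i)}}$, and proposes this device for $\ell^1$ schemes with non-smooth kernels. That proposal is our starting point.

Munch, Gerds, van der Laan and Rytgaard [10, Theorem 9], following a construction of van der Laan, use the same kind of stepping stone for (1.2). They obtain the rate $m^{-2/3}$, up to logarithms, when the budget exceeds the variation of $f_\rho$ and the sections of $f_\rho$ have bounded densities. Under our design, the last condition excludes jumps. Density conditions also appear in the analysis of ridge and principal component versions [4,11]. We know of no published lower bound for (1.3) that describes its dependence on the budget and the dimension.

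Our first result gives matching upper and lower bounds. Put $k=\log(1/\epsilon)$ and $b=\log(ea)$. For $\tau>0$, define

$$\Phi_\tau=\begin{cases} d\log(ed/b)+dk/b, & b\le\min\{k,d\},\\[2pt] \big(k+d\,e^{-\tau b/k}\big)\log(e+d/k), & b>\min\{k,d\}.\end{cases}$$

**Theorem 1.** *Let $K$ be the orthant kernel and let the inputs be uniform. There are absolute constants $c,C>0$ such that, for all $d\ge1$, $0<\epsilon\le e^{-16}$ and $1\le a\le\infty$,*

$$c\,\Phi_C\le\log N(\epsilon,a)\le C\,\Phi_c. \tag{1.4}$$

*The same bounds govern learning.*

1. *If $\log m<c\,\Phi_C$, there is $w\in X$ such that every algorithm with output in $B_{\mathbf z}(a)$ has expected excess error greater than $\epsilon$ on the noiseless problem $y=K_w(x)$.*
2. *There is a finite $R\in[1,a]$, depending only on $\epsilon,d,a$, such that $\mathbb E\|f_{\mathbf z,R}-f_\rho\|^2\le\epsilon$ whenever $f_\rho\in\mathcal F$ and $\log m\ge C\,\Phi_c$.*

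Least squares over $\mathcal F$ needs only $O(d/\epsilon^2)$ samples (Section 5). The following effects are therefore caused by the choice of centres.

* **Bounded budget.** For fixed $a$ and $\min\{k,d\}\ge b$, the sample size is $(d/\epsilon)^{\Theta(d)}$, with constants depending on $a$.
* **Fixed dimension.** As $\epsilon\to0$, the sample size is $\epsilon^{-\Theta(\max\{1,d/b\})}$. The rate exponent thus has order $\min\{1,\log(ea)/d\}$. It stays away from zero as $d$ grows if and only if $\log(ea)$ is at least of order $d$.
* **Unrestricted coefficients.** For $a=\infty$, the sample size is $(e+d/k)^{\Theta(k)}$. This is not polynomial in $d$ and $1/\epsilon$. The lower bound covers every penalty and every tuning rule, including cross-validation and $\ell^2$ regularization.

In the last case we can also compute the limiting error exactly.

**Theorem 2.** *Let $K$ be the orthant kernel and let the inputs be uniform. Suppose that $d\to\infty$ and $\log m/\log d\to\theta$, where $\theta>0$ is not an integer. Then*

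$$H(m,\infty)\longrightarrow\Lambda(\theta):=\max_{u>0}\ e^{-2u}\sum_{n>\theta}\frac{u^n}{n!}. \tag{1.5}$$

*If $\theta>1$, the minimax expected excess error over $f_\rho\in\mathcal F$, among algorithms with output in $\mathcal H_{\mathbf z}$, has the same limit. Among all algorithms it tends to zero.*

The first three values of $\Lambda$ are $1/4$, $0.1018\ldots$ and $0.0445\ldots$. A staircase at integer powers of $d$ is known for rotation invariant kernel ridge regression [5]. Here it belongs to the hypothesis space itself and applies to nonlinear algorithms as well.

The constants in Theorem 1 are not optimized, and we do not determine the exact rate exponent for general fixed $d$ and $a$. Below, $c$ and $C$ denote absolute constants that may change from line to line. A subscript indicates further dependence.

## 2. Key analysis

Much of the analysis applies to any product kernel

$$K(x,t)=\prod_{j=1}^d\kappa(x_j,t_j),\qquad |\kappa|\le1,$$

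where $\kappa$ is measurable and the functions $\kappa_t=\kappa(\cdot,t)$ satisfy

$$\|\kappa_t-\kappa_{t'}\|\le L|t-t'|^\sigma,\qquad t,t'\in[0,1], \tag{2.1}$$

for some $L\ge1$ and $0<\sigma\le1$. The definitions of Section 1 carry over unchanged. The orthant kernel has $L=1$ and $\sigma=1/2$.

### 2.1. Error decomposition

Define the sample error by $\mathcal S(m,R)=\mathbb E\sup_{f\in R\mathcal F}|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|$.

**Proposition 1.** *The function $H$ is nonincreasing in both arguments, and*

$$H(m,a)=\sup_{w\in X}\mathbb E\,\operatorname{dist}(K_w,B_{\mathbf z}(a))^2. \tag{2.2}$$

*If $f_\rho\in\mathcal F$ and $1\le R<\infty$, then*

$$\mathbb E\|f_{\mathbf z,R}-f_\rho\|^2\le H(m,R)+2\mathcal S(m,R). \tag{2.3}$$

**Proof.** Monotonicity is immediate. The function $D(f)=\operatorname{dist}(f,B_{\mathbf z}(a))^2$ is continuous, convex and even, and $D(0)=0$. Jensen's inequality gives $D(\int K_w\,d\nu)\le\int D(K_w)\,d|\nu|$ when $|\nu|(X)\le1$. Taking expectations proves (2.2).

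For (2.3), compare the empirical error of $f_{\mathbf z,R}$ with that of the point of $B_{\mathbf z}(R)$ nearest to $f_\rho$. Both functions lie in $R\mathcal F$. $\square$

### 2.2. Measuring the distance to the hypothesis space by test functions

Our lower bounds use a functional that is large on $K_t$ only if many coordinates of $t$ are close to those of $w$.

**Lemma 1.** *Let $w\in X$ and $\chi_j,\eta_j\in L^2[0,1]$. Suppose that $U_j(t)=\langle\kappa_t,\chi_j\rangle$ and $V_j(t)=\langle\kappa_t,\eta_j\rangle$ satisfy*

$$|U_j|\le1,\qquad|V_j|\le1,\qquad U_j(w_j)=V_j(w_j)=1,\qquad V_j(0)=0.$$

*Put $A_i=\{j:V_j(x^{(i)}_j)\ne0\}$. For a family $\mathcal G$ of subsets of $[d]$, define*

$$\phi(x)=\sum_{S\in\mathcal G}\prod_{j\in S}\eta_j(x_j)\prod_{j\notin S}\chi_j(x_j),\qquad \mu=\max_i\#\{S\in\mathcal G:S\subset A_i\}.$$

*Then, with the convention $\infty\cdot0=0$,*

$$\|\phi\|\operatorname{dist}(K_w,B_{\mathbf z}(a))\ge|\mathcal G|-a\mu. \tag{2.4}$$

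*If $\mathcal G$ consists of all $r$-element sets and $|A_i|\le s$ for every $i$, then $\mu\le(s/d)^r|\mathcal G|$.*

**Proof.** We have
$$\langle K_t,\phi\rangle=\sum_{S\in\mathcal G}\prod_{j\in S}V_j(t_j)\prod_{j\notin S}U_j(t_j).$$
At $t=w$ this equals $|\mathcal G|$. At a centre $t=x^{(i)}_{S'}$, only sets $S\subset A_i$ contribute, because $V_j(0)=0$. Hence $|\langle f,\phi\rangle|\le a\mu$ on $B_{\mathbf z}(a)$, and Cauchy–Schwarz gives (2.4). The last assertion follows from $\binom nr\le(n/d)^r\binom dr$ for $n\le d$. $\square$

### 2.3. Statement of general analysis

The general lower bound needs the kernel to have only finite smoothness. We express this as follows: there are an integer $q\ge1$ and a constant $L'$ such that every $\psi\in C_c^\infty(0,1)$ has a representation

$$\psi(t)=\langle\kappa_t,\eta\rangle\quad(0\le t\le1),\qquad \|\eta\|\le L'\|\psi\|_{C^q}. \tag{2.5}$$

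Conditions (2.1) and (2.5) hold for the orthant kernel, with $\eta=-\psi'$. They also hold for the following continuous kernels:

* the spline kernels $(x-t)_+^p$ with integer $p\ge1$, where $\eta=(-1)^{p+1}\psi^{(p+1)}/p!$;
* the Brownian kernel $\min\{x,t\}$, where $\eta=-\psi''$;
* the Laplace kernel $e^{-|x-t|}$, where $\eta=(\psi-\psi'')/2$.

**Theorem 3.** *Suppose that $\kappa$ satisfies (2.1) and (2.5), and let the inputs be uniform. There are $c_\kappa,C_\kappa>0$ such that, for every $d\ge1$ and $1\le a<\infty$,*

$$m^{-C_\kappa\gamma}\le H(m,a)\le m^{-c_\kappa\gamma},\qquad \gamma=\min\Big\{1,\frac{\log(ea)}d\Big\},$$

*for all $m\ge m_0(\kappa,d,a)$. The upper bound uses only the centres $x^{(1)},\dots,x^{(m)}$. The lower bound remains valid if these are replaced by any $m$ deterministic or random points chosen without reference to the target.*

In particular, Theorem 3 holds for the $m$-term hypothesis space of [12]. Replacing the sample by $m$ designed centres can improve the exponent by at most a constant factor. A related obstruction is known for discretizing the uniform norm of hyperbolic cross polynomials; see [6].

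## 3. Estimates for the approximation error

The two constructions of this section do not involve the sample. The first replaces $K_w$ by a signed combination of averages over boxes. It uses the tensor differences of Smolyak [14]. We add an extrapolation in the total level, which makes the sum of the absolute coefficients independent of $d$.

For a box $I\subset X$, write $K_I=|I|^{-1}\int_IK_t\,dt$.

**Proposition 2.** *Assume (2.1). Let $1\le r\le d$ be an integer, and let $h>0$ satisfy $\xi:=2Lh^\sigma\le r/(2d)$. For every $w\in X$ there are finitely many boxes $I$, each of volume at least $h^{4d}$, and numbers $\beta_I$ such that*

$$\sum_I|\beta_I|\le22^{r-1},\qquad \Big\|K_w-\sum_I\beta_IK_I\Big\|\le\Big(\frac{120\,d\,\xi}r\Big)^r .$$

**Proof.** For $j\in[d]$ and $l\ge0$, choose an interval $I_{j,l}\subset[0,1]$ of length $h^{l+1}$ containing $w_j$. Let $g_{j,l}$ be the average of $\kappa_t$ over $t\in I_{j,l}$. By (2.1), $\|g_{j,l}-\kappa_{w_j}\|\le Lh^{\sigma(l+1)}$.

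Set $\Delta_{j,0}=g_{j,0}$ and $\Delta_{j,l}=g_{j,l}-g_{j,l-1}$ for $l\ge1$. Then $\|\Delta_{j,l}\|\le\xi^l$ for all $l\ge0$. With $\Delta_{\mathbf n}=\bigotimes_j\Delta_{j,n_j}$ and $I_{\mathbf l}=\prod_jI_{j,l_j}$, we obtain

$$K_w=\sum_{\mathbf n\in\mathbb N_0^d}\Delta_{\mathbf n},\qquad K_{I_{\mathbf l}}=\sum_{\mathbf n\le\mathbf l}\Delta_{\mathbf n},\qquad\|\Delta_{\mathbf n}\|\le\xi^{|\mathbf n|},$$

where $|\mathbf n|=\sum_jn_j$.

Let $M_J$ be the mean of $K_{I_{\mathbf l}}$ over all $\mathbf l$ with $|\mathbf l|=J$. Counting the indices $\mathbf l\ge\mathbf n$ gives $M_J=\sum_{\mathbf n}\pi_{|\mathbf n|}(J)\Delta_{\mathbf n}$. Here $\pi_n(J)=0$ for $n>J$, and

$$\pi_n(J)=\frac{\binom{J-n+d-1}{d-1}}{\binom{J+d-1}{d-1}}=\prod_{i=0}^{n-1}\frac{J-i}{J+d-1-i}\in[0,1]\qquad(n\le J).$$

Put $p=r-1$. We claim that there are integers $J_0,\dots,J_p\in[d,3d]$ and numbers $c_0,\dots,c_p$ with

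$$\sum_ic_i\pi_n(J_i)=1\quad(0\le n\le p),\qquad\sum_i|c_i|\le22^p. \tag{3.1}$$

For $p=0$, take $J_0=d$ and $c_0=1$. For $p\ge1$, put $u=\lceil d/p\rceil$ and

$$J_i=d+iu,\qquad G(J)=\prod_{l=0}^{p-1}(J+d-1-l),\qquad c_i=(-1)^{p-i}\binom pi\frac{G(J_i)}{p!\,u^p}.$$

For $n\le p$ and $J\ge d$, the product $G(J)\pi_n(J)$ is a monic polynomial of degree $p$ in $J$. Its $p$-th difference with step $u$ equals $p!\,u^p$, which is the identity in (3.1). Since $0<G(J_i)\le(4d)^p$, we also have
$$\sum_i|c_i|\le\frac{(8p)^p}{p!}\le(8e)^p\le22^p.$$

The function $\sum_ic_iM_{J_i}$ has the required form, because $|I_{\mathbf l}|=h^{d+|\mathbf l|}\ge h^{4d}$. By (3.1), its distance from $K_w$ is at most $(1+22^{r-1})\sum_{|\mathbf n|\ge r}\xi^{|\mathbf n|}$. With $v=r/(2d)\in[\xi,1/2]$,

$$\sum_{|\mathbf n|\ge r}\xi^{|\mathbf n|}\le(\xi/v)^r(1-v)^{-d}\le(2ed\xi/r)^r .$$

The result follows from $1+22^{r-1}\le22^r$ and $44e<120$. $\square$

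When $d$ is much larger than $\log(1/\epsilon)$, we first reduce the number of coordinates used by each basis function. The next construction is a form of approximate inclusion–exclusion, in the spirit of Linial and Nisan [9].

**Proposition 3.** *Let $K$ be the orthant kernel. Let $r,u\ge1$ be integers with $s:=ru\le d$. For every $w\in X$ there is $F=\sum_{|S|\le s}\beta_SK_{w_S}$ such that*

$$\sum_S|\beta_S|\le\Big(\frac{2ed}s\Big)^r,\qquad\|F-K_w\|^2\le\exp\Big(e^9\sum_jw_j-r\Big).$$

**Proof.** Let $c_0,\dots,c_r$ be the Lagrange coefficients for extrapolating from the nodes $0,u,\dots,ru$ to the point $d$. Then

$$\sum_i|c_i|\le\sum_i\frac{d^r}{u^r\,i!\,(r-i)!}=\frac{(2d/u)^r}{r!}\le\min\Big\{\Big(\frac{2ed}s\Big)^r,\ e^{2d}\Big\}. \tag{3.2}$$

Define $F=\sum_ic_i\binom d{iu}^{-1}\sum_{|S|=iu}K_{w_S}$.

Fix $x$, and put $n=n(x)=\#\{j:x_j<w_j\}$. The mean of $K_{w_S}(x)$ over the sets of size $v$ is the probability that such a set avoids $n$ given indices. It equals

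$$P_n(v)=\prod_{l=0}^{n-1}\Big(1-\frac v{d-l}\Big).$$

Thus $F(x)=\sum_ic_iP_n(iu)$ and $K_w(x)=P_n(d)$. There are three cases.

* If $n\le r$, the extrapolation is exact.
* If $r<n\le d/2$, each factor of $P_n$ is bounded by $1$ in absolute value on $[0,d]$ and has slope at most $2/d$ in absolute value. The interpolation remainder formula gives $|F(x)-K_w(x)|\le\binom n{r+1}2^{r+1}\le3^n$.
* If $n>\max\{r,d/2\}$, then $K_w(x)=0$, and (3.2) gives $|F(x)|\le e^{2d}\le e^{4n}$.

In all cases $|F(x)-K_w(x)|^2\le e^{9n(x)-r}$. Finally,
$$\int_X e^{9n(x)}dx=\prod_j\big(1+(e^9-1)w_j\big)\le\exp\Big(e^9\sum_jw_j\Big).\qquad\square$$

## 4. Estimates for the hypothesis error

Throughout this section, $k=\log(1/\epsilon)$.

### 4.1. Upper bounds

We apply the stepping stone of [12] to each box of Proposition 2. Normalizing it by the number of sample points in the box keeps the budget under control for every sample.

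**Proposition 4.** *Assume (2.1). For $k\ge1$ and every integer $1\le r\le d$,*

$$\log N(\epsilon,22^{r-1})\le C_\kappa\Big(d\log\frac{ed}r+\frac{dk}r\Big). \tag{4.1}$$

*Only the centres $x^{(1)},\dots,x^{(m)}$ are needed.*

**Proof.** For a box $I$, let $n_I$ be the number of sample points in $I$. Let $\widehat K_I$ be the mean of $K_{x^{(i)}}$ over these points, with $\widehat K_I=0$ if there are none. Given which points fall in $I$, they are independent and uniform there. Since $\|K_t\|\le1$ and $n_I$ is binomial,

$$\mathbb E\|\widehat K_I-K_I\|^2\le\mathbb E\frac1{\max\{1,n_I\}}\le\mathbb E\frac2{n_I+1}\le\frac2{m|I|}.$$

Choose $h$ so that $(240Ldh^\sigma/r)^r=\sqrt\epsilon/2$. Proposition 2 applies, and $\widehat f=\sum_I\beta_I\widehat K_I$ belongs to $B_{\mathbf z}(22^{r-1})$. By Minkowski's inequality,

$$\big(\mathbb E\|\widehat f-K_w\|^2\big)^{1/2}\le\frac{\sqrt\epsilon}2+22^r\Big(\frac2{mh^{4d}}\Big)^{1/2}.$$

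This is at most $\sqrt\epsilon$ once $m\ge8\cdot22^{2r}h^{-4d}/\epsilon$. Since $\log(1/h)\le C_\kappa(\log(ed/r)+k/r)$, the bound (4.1) follows from (2.2). $\square$

**Proposition 5.** *Let $K$ be the orthant kernel, $k\ge2$ and $r=\lceil(e^9+2)k\rceil$. If $s\le d$ is a positive multiple of $r$, then*

$$\log N\big(\epsilon,(120d/s)^r\big)\le Cs\log(ed/r). \tag{4.2}$$

**Proof.** If $\sum_jw_j>k$, then $\|K_w\|^2=\prod_j(1-w_j)<\epsilon$, and the zero function suffices. Otherwise take $F$ from Proposition 3, and put $B=(2ed/s)^r$. We have $\|F-K_w\|\le\epsilon\le\sqrt\epsilon/2$.

Each $K_{w_S}$ occurring in $F$ is an orthant indicator in some set $S'\supset S$ of exactly $s$ coordinates. The points $x^{(i)}_{S'}$ are admissible centres, and they form a uniform sample in these coordinates. Apply Proposition 4 in dimension $s$, with accuracy $\epsilon/(4B^2)$. It provides $\widehat f_S\in B_{\mathbf z}(22^{r-1})$ with $\mathbb E\|\widehat f_S-K_{w_S}\|^2\le\epsilon/(4B^2)$, for a sample size that does not depend on $w$ or $S$ and satisfies

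$$\log m\le C\Big(s\log\frac{es}r+\frac sr\log\frac{4B^2}\epsilon\Big)\le Cs\log\frac{ed}r .$$

The function $\sum_S\beta_S\widehat f_S$ has budget at most $22^rB\le(120d/s)^r$. By Minkowski's inequality, its root mean square distance from $K_w$ is at most $\sqrt\epsilon$. $\square$

### 4.2. Lower bounds

**Proposition 6.** *Let $K$ be the orthant kernel and $k\ge16$. For every integer $1\le r\le\min\{d,k/16\}$,*

$$\log N(\epsilon,\infty)\ge r\log\frac dr+\frac k4. \tag{4.3}$$

*If $a<\infty$ and $s:=d(2a)^{-1/r}\ge r$, then also*

$$\log N(\epsilon,a)\ge s\Big(\log\frac sr+\frac k{4r}\Big). \tag{4.4}$$

**Proof.** Let $h=(r/d)e^{-k/(2r)}\le e^{-8}$ and $w=(h,\dots,h)$. In Lemma 1 take, for every $j$,

$$\eta_j=\frac{\mathbf 1_{[h,2h]}-\mathbf 1_{[0,h)}}h,\qquad\chi_j=\frac{\mathbf 1_{(2h,1]}}{1-2h}.$$

Then $V_j$ is the tent function on $[0,2h]$ with peak $1$ at $h$. Also $0\le U_j\le1$, with $U_j=1$ on $[0,2h]$. The hypotheses of the lemma hold, and each $|A_i|$ is binomial with parameters $d$ and $2h$.

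Since $\eta_j\perp\chi_j$, the summands of $\phi$ are orthogonal. For any family $\mathcal G$ of $r$-element sets, it follows that

$$\|\phi\|^2\le|\mathcal G|\,(2/h)^re^{4hd}. \tag{4.5}$$

Put $Q=\binom dr(h/2)^re^{-4hd}$. Using $\binom dr\ge(d/r)^r$ and $hd\le re^{-8}$, we get

$$Q\ge e^{-k/2-r}\ge e^{-9k/16}>8\epsilon .$$

To prove (4.3), let $\mathcal G$ consist of the $r$-element sets contained in no $A_i$. Then $\mu=0$, and (2.4) and (4.5) give
$$\operatorname{dist}(K_w,\mathcal H_{\mathbf z})^2\ge|\mathcal G|(h/2)^re^{-4hd}.$$
Moreover $\mathbb E|\mathcal G|\ge\binom dr(1-m(2h)^r)$. Thus $H(m,\infty)\ge Q/2>\epsilon$ whenever $m\le\frac12(2h)^{-r}$. Consequently

$$\log N(\epsilon,\infty)\ge r\log(d/r)+k/2-(r+1)\log2,$$

which implies (4.3).

To prove (4.4), let $\mathcal G$ consist of all $r$-element sets. If every $|A_i|\le s$, then $a\mu\le|\mathcal G|/2$, and so $\operatorname{dist}(K_w,B_{\mathbf z}(a))^2\ge Q/4$. Chernoff's bound gives $\mathbb P(|A_i|>s)\le(2edh/s)^s$. Therefore $H(m,a)\ge Q/8>\epsilon$ whenever $m\le\frac12(s/(2edh))^s$. This yields

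$$\log N(\epsilon,a)\ge s\Big(\log\frac sr+\frac k{2r}-\log(2e)\Big)-\log2 .$$

Since $s\ge1$ and $k/(4r)\ge4>\log(4e)$, we obtain (4.4). $\square$

**Remark 1.** A single fixed target already defeats the dimension-free rate. Take the orthant kernel, $d\ge2$ and $w=(\frac12,\dots,\frac12)$. In Lemma 1 let $\mathcal G$ consist of the singletons, and put

$$\chi_j=2\cdot\mathbf 1_{[1/2,1]},\qquad\eta_j=\frac{\mathbf 1_{[1/2,1/2+h]}-\mathbf 1_{[1/2-h,1/2)}}h,\qquad h=\tfrac12(2m)^{-1/d}.$$

With probability at least $1/2$, no sample point lies in the open cube of side $2h$ centred at $w$. On this event $\mu\le d-1$, while $\|\phi\|^2\le C_d/h$. Hence, for $a<d/(d-1)$,

$$\mathbb P\big(\operatorname{dist}(K_w,B_{\mathbf z}(a))^2\ge c_{d,a}\,m^{-1/d}\big)\ge\tfrac12\qquad\text{for every }m.$$

So the density assumption in [10, Theorem 9] cannot simply be dropped, even when the budget strictly exceeds the variation of $f_\rho$. In this example the excess error is not $o_P(m^{-1/2})$.

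## 5. Estimates for the sample error

A standard estimate is enough here, since Theorem 1 concerns the logarithm of the sample size.

**Proposition 7.** *For the orthant kernel and $R\ge1$, we have $\mathcal S(m,R)\le CR^2\sqrt{d/m}$.*

**Proof.** Let $\varsigma_1,\dots,\varsigma_m$ be independent random signs. Upper orthants in $\mathbb R^d$ have VC dimension $d$. The entropy bound for VC classes and chaining [15, Theorem 2.6.4 and Corollary 2.2.8] give

$$\mathbb E\sup_w\Big|\frac1m\sum_i\varsigma_iK_w(x^{(i)})\Big|\le C\sqrt{d/m}.$$

Passing to the class $R\mathcal F$ multiplies this supremum by $R$. For $|y|\le2$, the map $v\mapsto v^2-2vy$ vanishes at zero and is $6R$-Lipschitz on $[-R,R]$. Symmetrization and the contraction inequality [8, Theorem 4.12] bound its contribution by $CR^2\sqrt{d/m}$. The remaining term $y^2$ contributes at most $4/\sqrt m$. $\square$

In particular, if $f_\rho\in\mathcal F$ and $\tilde f_{\mathbf z}$ minimizes $\mathcal E_{\mathbf z}$ over all of $\mathcal F$, then

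$$\mathbb E\|\tilde f_{\mathbf z}-f_\rho\|^2\le2\mathcal S(m,1)\le C\sqrt{d/m}. \tag{5.1}$$

## 6. Estimates for the total errors

### 6.1. Deriving the rates for product kernels

**Proof of Theorem 3.** Recall that $b=\log(ea)$. For the upper bound, take $r=\min\{d,1+\lfloor(b-1)/4\rfloor\}$. Then $22^{r-1}\le a$ and $r\ge\gamma d/5$. Proposition 4 gives

$$\log N(\epsilon,a)\le C_\kappa\big(d\log(ed)+5k/\gamma\big).$$

With $k=\gamma\log m/(10C_\kappa)$, the right side is at most $\log m$ for large $m$. This proves the upper bound.

For the lower bound, fix arbitrary points $x^{(1)},\dots,x^{(m)}$, and draw $w$ uniformly from $[1/3,2/3]^d$. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1=\psi(0)$. For $h\le1/12$, condition (2.5) lets us take

$$U_j(t)=\psi(4(t-w_j)),\qquad V_j(t)=\psi((t-w_j)/h)$$

in Lemma 1, with $\|\chi_j\|\le C_\kappa$ and $\|\eta_j\|\le C_\kappa h^{-q}$. For a family of $r$-element sets, we then have $\|\phi\|\le|\mathcal G|C_\kappa^dh^{-qr}$. For each $i$, the events $\{j\in A_i\}$ are independent and have probability at most $6h$.

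Put $r=\lceil\log_2(2a)\rceil\le2b$. Suppose first that $r\le d$. Take all $r$-element sets and $h=(2m)^{-2/d}/24$. Then

$$\mathbb P\Big(\max_i|A_i|>d/2\Big)\le m\,2^d(6h)^{d/2}=\tfrac12 .$$

Outside this event $a\mu\le|\mathcal G|/2$, so the squared distance is at least $c_{\kappa,d,a}\,m^{-4qr/d}$. Here $r/d\le2\gamma$.

If $r>d$, then $\gamma\ge1/2$. Take $\mathcal G=\{\{1\}\}$ and $h=1/(12m)$. With probability at least $1/2$ we have $\mu=0$, and the squared distance is at least $c_{\kappa,d}\,m^{-2q}$.

In both cases the mean over $w$ of $\operatorname{dist}(K_w,B_{\mathbf z}(a))^2$ is at least $c_{\kappa,d,a}\,m^{-8q\gamma}$, whatever the points. Averaging over the points if they are random, we obtain $H(m,a)\ge m^{-(8q+1)\gamma}$ for large $m$. $\square$

### 6.2. Deriving the sample complexity

**Proof of Theorem 1.** *Lower bound.* Apply (4.3) with $r=\min\{d,\lfloor k/16\rfloor\}$. If $d\le k$, use the term $k/4$. If $d>k$, use $r\ge k/32$ and $d/r\ge16d/k$. In either case, for every $a$,

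$$\log N(\epsilon,a)\ge c\,k\log(e+d/k). \tag{6.1}$$

Suppose that $b\le\min\{k,d\}$. If $d<e^{64}b$, then $\Phi_\tau\le Ck$, and (6.1) suffices. Otherwise take $r=\max\{1,\lfloor b/16\rfloor\}$, which is admissible in Proposition 6 and satisfies $b/32\le r\le b$. Since $\log(2a)\le b$, we have

$$s\ge e^{-32}d,\qquad s/r\ge e^{-32}d/b\ge(d/b)^{1/2}.$$

Now (4.4) and $k/b\ge1$ give $\log N(\epsilon,a)\ge c\,(d\log(ed/b)+dk/b)$.

Suppose that $b>\min\{k,d\}$. If $de^{-64b/k}\le k$, then (6.1) gives $\log N(\epsilon,a)\ge c\,\Phi_{64}$. Otherwise $d>k$ and $a<\infty$. Take $r=\lfloor k/16\rfloor\ge k/32$. Then $s\ge de^{-32b/k}\ge\sqrt{dk}$, and (4.4) gives

$$\log N(\epsilon,a)\ge de^{-32b/k}\log\big(16\sqrt{d/k}\big)\ge\tfrac14\Phi_{64}.$$

This proves the lower bound in (1.4). Assertion 1 follows from (2.2).

*Upper bound.* Let $\tau=e^{-10}$. We shall find $R\in[1,a]$ with

$$\log R\le C\Phi_\tau,\qquad\log N(\epsilon/2,R)\le C\Phi_\tau. \tag{6.2}$$

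Note that $\log(2/\epsilon)\le2k$.

If $b\le\min\{k,d\}$, take $r=1+\lfloor(b-1)/4\rfloor\in[b/5,b]$ and $R=22^{r-1}\le a$. Then (6.2) follows from Proposition 4.

Let $b>\min\{k,d\}$. The preceding case, applied with $\min\{k,d\}$ in place of $b$, gives $R_0\le a$ with

$$\log R_0\le k,\qquad\log N(\epsilon/2,R_0)\le C(k+d)\log(e+d/k). \tag{6.3}$$

Put $r=\lceil(e^9+2)\log(2/\epsilon)\rceil\in[k,e^{10}k]$. Let $s$ be the least positive multiple of $r$ with $s\ge120\,d\,a^{-1/r}$; for $a=\infty$ this means $s=r$. Then

$$s\le r+120\,d\,e^{(1-b)/r}\le e^{10}\big(k+de^{-\tau b/k}\big). \tag{6.4}$$

If $s>d$, then (6.3) and (6.4) give (6.2) with $R=R_0$. If $s\le d$, take $R=(120d/s)^r\le a$. Then $\log R\le Ck\log(e+d/k)$. Proposition 5, applied with accuracy $\epsilon/2$, and (6.4) give the second part of (6.2).

This proves (6.2), and hence the upper bound in (1.4). Finally, (2.3) and Proposition 7 show that $\mathbb E\|f_{\mathbf z,R}-f_\rho\|^2\le\epsilon$ when

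$$m\ge\max\{N(\epsilon/2,R),\ CR^4d/\epsilon^2\}.$$

In both regimes $\Phi_\tau\ge\max\{k,\log d\}$; in the second, this uses $(1+d/k)^k\ge1+d$. Assertion 2 therefore follows from (6.2). $\square$

### 6.3. Deriving the limiting error

**Proof of Theorem 2.** We use Hoeffding's orthogonal decomposition. Put $\zeta_t=\kappa_t-(1-t)$. This function has mean zero, and $\langle\zeta_t,\zeta_v\rangle=t(1-v)$ for $t\le v$. For $t\in X$, write $\zeta_{t,S}(x)=\prod_{j\in S}\zeta_{t_j}(x_j)$.

Expanding the products shows that $\{K_{t_S}\}_{S}$ and $\{\zeta_{t,S}\}_{S}$ have the same span. Hence $\mathcal H_{\mathbf z}$ is the orthogonal sum of the spaces $W_S=\operatorname{span}\{\zeta_{x^{(i)},S}:i\le m\}$. Also

$$K_w=\sum_S\zeta_{w,S}\prod_{j\notin S}(1-w_j),\qquad\|\zeta_{w,S}\|^2=\prod_{j\in S}w_j(1-w_j).$$

Let $P_w$ be the law of the random subset of $[d]$ that contains each $j$ independently with probability $w_j$. Let $\varrho_S=\operatorname{dist}(\zeta_{w,S},W_S)^2/\|\zeta_{w,S}\|^2\in[0,1]$, with $0/0=0$. Then

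$$\operatorname{dist}(K_w,\mathcal H_{\mathbf z})^2=\Big(\prod_j(1-w_j)\Big)\sum_SP_w(S)\,\varrho_S. \tag{6.5}$$

*Lower limit.* Fix $u>0$ and $\ell>1$. For $d>\ell u$, take $w_j=h=u/d$ for all $j$, and put

$$\eta=\frac{\mathbf 1_{[h,\ell h]}}{(\ell-1)h}-\frac{\mathbf 1_{[0,h)}}h .$$

The function $t\mapsto\langle\zeta_t,\eta\rangle$ equals $1$ at $h$ and vanishes for $t\ge\ell h$. Moreover $\|\eta\|^{-2}=(1-1/\ell)h$.

Let $|S|=n$. With probability at least $1-m(\ell h)^n$, every sample point has some coordinate in $S$ that is at least $\ell h$. On this event $\prod_{j\in S}\eta(x_j)$ is orthogonal to $W_S$, and Cauchy–Schwarz gives $\varrho_S\ge(1-1/\ell)^n$. For each fixed $n>\theta$, the probability of the event tends to one.

Under $P_w$, the size $|S|$ converges in law to a Poisson variable with mean $u$. Also $\prod_j(1-w_j)\to e^{-u}$. By (6.5) and Fatou's lemma,

$$\liminf H(m,\infty)\ge e^{-2u}\sum_{n>\theta}\frac{u^n}{n!}(1-1/\ell)^n .$$

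Let $\ell\to\infty$ and maximize over $u$.

*Upper limit.* Fix $0<\delta<1$. If $\prod_j(1-w_j)\le\delta$, then (6.5) is at most $\delta$. We may therefore assume that $1-w_j>\delta$ for all $j$ and that $\sum_jw_j\le\log(1/\delta)$.

Choose an integer $n_1\ge\delta^{-1}\log(1/\delta)$. Since $\theta$ is not an integer, there is $\iota>0$ with

$$\theta':=(1+\iota)\lfloor\theta\rfloor+\iota n_1<\theta .$$

Call an index $j$ *small* if $w_j\le d^{-\iota}$. Call a set $S$ *good* if $|S|\le n_1$, it contains at most $\lfloor\theta\rfloor$ small indices, and $w_j\ge d^{-1-\iota}$ for all $j\in S$. A good set satisfies $\prod_{j\in S}w_j\ge d^{-\theta'}$.

Let $S$ be good, and put $\beta=\delta^2/n_1$. Except with probability at most $\exp(-m\beta^{n_1}d^{-\theta'})=o(1)$, some sample point $t$ satisfies $(1-\beta)w_j\le t_j\le w_j$ for all $j\in S$. For these $j$,

$$1-\frac{\langle\zeta_{t_j},\zeta_{w_j}\rangle^2}{\|\zeta_{t_j}\|^2\|\zeta_{w_j}\|^2}=\frac{w_j-t_j}{w_j(1-t_j)}\le\frac\delta{n_1}.$$

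Projecting $\zeta_{w,S}$ onto $\zeta_{t,S}$ then gives $\varrho_S\le\delta$. Thus $\mathbb E\varrho_S\le\delta+o(1)$, uniformly in $w$ and in good $S$.

It remains to bound the $P_w$-probability that $S$ is not good. Markov's inequality gives $P_w(|S|>n_1)\le\delta$. The probability that $S$ contains an index with $w_j<d^{-1-\iota}$ is at most $d^{-\iota}$.

Put $u=\sum_{j\text{ small}}w_j$. By Le Cam's inequality [7], the law of the number of small indices in $S$ is within total variation distance
$$\sum_{j\text{ small}}w_j^2\le d^{-\iota}\log(1/\delta)$$
of the Poisson law with mean $u$. Since $\prod_j(1-w_j)\le e^{-u}$, formula (6.5) yields

$$\mathbb E\operatorname{dist}(K_w,\mathcal H_{\mathbf z})^2\le e^{-2u}\sum_{n>\theta}\frac{u^n}{n!}+2\delta+o(1)\le\Lambda(\theta)+2\delta+o(1),$$

uniformly in $w$. Using (2.2) and letting $\delta\to0$ proves (1.5).

*Minimax errors.* Every algorithm with output in $\mathcal H_{\mathbf z}$ has worst-case expected excess error at least $H(m,\infty)$. Conversely, let $\Pi$ be the orthogonal projection onto $\mathcal H_{\mathbf z}$, and let $\tilde f_{\mathbf z}$ be as in (5.1). Then

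$$\|\Pi\tilde f_{\mathbf z}-f_\rho\|^2\le\operatorname{dist}(f_\rho,\mathcal H_{\mathbf z})^2+\|\tilde f_{\mathbf z}-f_\rho\|^2 .$$

For $\theta>1$, the expectation of the last term tends to zero uniformly, by (5.1). This proves both minimax assertions. $\square$
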